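\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\def\Enn{\mathbb{N}}
\def\Zee{\mathbb{Z}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Converse to the NegaFibonacci Theorem and\\ the Rigidity of Ostrowski Numeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the negaFibonacci system, every integer is uniquely a sum of non-consecutive terms of $1,-1,2,-3,5,\ldots$. We find all integer sequences with this property, assuming no monotonicity, growth condition, or recurrence. There is exactly one for each sequence of signs that is not eventually constant, and there are no others. Up to isomorphism, $\Zee$ is the only abelian group having such a sequence. We prove the corresponding theorem for every Ostrowski digit rule; such a rule can represent all of $\Zee$ uniquely if and only if infinitely many of its digit bounds equal $1$. For the mirror image of the rule, with all digit bounds at least $2$, the alternating weights are the only ones, up to sign. In the Fibonacci case we also show that addition is recognized by a finite automaton exactly when the signs are ultimately periodic.
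\end{abstract}

\section{Introduction}

Let $F_0=0$, $F_1=1$, and $F_n=F_{n-1}+F_{n-2}$. Zeckendorf's theorem says that every natural number is, in exactly one way, a sum of non-consecutive terms of $1,2,3,5,8,\ldots$. Bunder \cite{Bunder} proved that if we keep the digit rule but use the weights $1,-1,2,-3,5,\ldots$, then we obtain every \emph{integer} exactly once. Shallit, Shan, and Yang \cite{SSY} use this negaFibonacci system, alongside base $(-k)$, to let the theorem-prover {\tt Walnut} quantify over $\Zee$. Both systems come from a familiar set of digit strings by a change of weights, and neither needs a sign digit. Which other weights would have worked?

For binary strings the answer is wild. De Bruijn \cite{deBruijn} studied the sequences whose subset sums give every integer once. They include $1,-2,4,-8,\ldots$, but their terms can also have arbitrary odd factors (see Remark~\ref{binary}). There are such sequences in other groups too, for instance the powers of $-1+i$ in the Gaussian integers.

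We show that forbidding the block $11$ removes all of this freedom except the choice of signs. Suppose every integer is uniquely a sum of non-consecutive terms of an integer sequence $(b_n)_{n\geq1}$. Then $|b_1|=1$, and for $n\geq2$ we have
$$|b_n|=\begin{cases}F_{n+1},&\text{if $b_n$ and $b_{n-1}$ have the same sign;}\\ F_n,&\text{otherwise.}\end{cases}$$
In particular, Bunder's sequence and its negative are the only solutions with alternating signs. We prove this in a form that covers every Ostrowski digit rule and weights in every abelian group.

For positive weights representing $\Enn$, the converse of Zeckendorf's theorem is due to Daykin \cite{Daykin}. Hoggatt \cite{Hoggatt} proved a restricted converse for the recurrence $u_{n+2}=ku_{n+1}+u_n$ and asked about the unrestricted one. Chang proved a converse for increasing weights under very general digit rules \cite{Chang1}, and has recently studied second-order rules further \cite{Chang2}. Our theorem includes the unrestricted converse for Ostrowski rules over $\Enn$, but we claim no priority for positive weights. With such weights, only small terms can occur in the representation of a small number. Over $\Zee$, a small number may arise from cancellation among enormous terms, and this is the main difficulty.

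The closest earlier work is that of Daykin and Hilton \cite{DH}, who considered unique representation of infinite intervals of integers by sums of terms with separated indices. We have been able to consult only the opening of that paper. We claim no novelty for the elementary construction in Section~\ref{two}; our contribution is the proof that nothing else is possible, which we have not seen elsewhere. Weights in $\Zee^r$ that are assumed to satisfy a Fibonacci-type recurrence are studied in \cite{AB,PUK}. Representations of $\Zee$ that give the leading digit a special role are studied in \cite{LL,KLS}.

Section~\ref{two} describes the signed weights. Section~\ref{three} turns an arbitrary system of weights into a family of tilings, and Section~\ref{four} shows that these tilings leave at most two choices for each successive weight. The classification follows in Section~\ref{five}. Section~\ref{six} treats the mirror rule, which includes the negaPell system. In Section~\ref{seven} we return to automata and bi-infinite words, and Section~\ref{eight} gives a version for finite groups.

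\section{Representation with signed weights}
\label{two}

Fix positive integers $a_1,a_2,\ldots$, the \emph{digit bounds}. A finitely supported integer sequence $d=(d_i)_{i\geq1}$ is \emph{admissible} if, for all $i\geq1$,
$$0\leq d_i\leq a_i\qquad\text{and}\qquad d_{i+1}=a_{i+1}\implies d_i=0.$$
This is Ostrowski's rule \cite{Ostrowski} for the continued fraction $[0;a_1+1,a_2,a_3,\ldots]$. Put
$$q_{-1}=q_0=1,\qquad q_n=a_nq_{n-1}+q_{n-2}\quad(n\geq1).$$
For $n\geq1$ we have $q_{n-1}<q_n$ and $\gcd(q_{n-1},q_n)=1$. Let $D_n$ be the set of admissible sequences with $d_i=0$ for $i>n$. The \emph{Fibonacci rule} is the case in which every $a_n$ is $1$; then $q_n=F_{n+2}$.

Call a sequence $\eps=(\eps_n)_{n\geq1}$ over $\{1,-1\}$ \emph{allowed} if $\eps_n=\eps_{n-1}$ whenever $n\geq2$ and $a_n\geq2$. Its \emph{weights} are $w_1=\eps_1$ and, for $n\geq2$,
\begin{equation}
w_n=\begin{cases}\eps_nq_{n-1},&\text{if }\eps_n=\eps_{n-1};\\ \eps_nq_{n-2},&\text{if }\eps_n\neq\eps_{n-1}.\end{cases}
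\label{weights}
\end{equation}
For the Fibonacci rule all sign sequences are allowed. Four of them appear in Table~\ref{tab}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|rrrrrrrr}
signs & $w_1$&$w_2$&$w_3$&$w_4$&$w_5$&$w_6$&$w_7$&$w_8$\\ \hline
$(+)^\omega$ &1&2&3&5&8&13&21&34\\
$({+}{-})^\omega$ &1&$-1$&2&$-3$&5&$-8$&13&$-21$\\
$({+}{+}{-})^\omega$ &1&2&$-2$&3&8&$-8$&13&34\\
$({+}{+}{-}{-})^\omega$ &1&2&$-2$&$-5$&5&13&$-13$&$-34$
\end{tabular}
\end{center}
\caption{Some weights for the Fibonacci rule.}
\label{tab}
\end{table}

\begin{proposition}\label{exist}
Let $\eps$ be allowed. The map $d\mapsto\sum d_iw_i$ is a bijection from $D_n$ onto an interval $I_n$ of $q_n$ integers. For $n\geq1$, the interval $I_{n-1}$ is an initial segment of $I_n$ if $\eps_n=1$, and a final segment if $\eps_n=-1$. Hence $\bigcup_n I_n$ is a half-line if $\eps$ is eventually constant, and is $\Zee$ otherwise.
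\end{proposition}

\begin{proof}
The cases $n=0,1$ are clear. For $n\geq2$, sorting by the digit $d_n$ gives
$$I_n=\bigcup_{0\leq j<a_n}(I_{n-1}+jw_n)\ \cup\ (I_{n-2}+a_nw_n).$$
By symmetry assume $\eps_n=1$. If $\eps_{n-1}=1$, then $I_{n-1}$ and $I_{n-2}$ have the same minimum and $w_n=|I_{n-1}|$. If $\eps_{n-1}=-1$, then they have the same maximum, $a_n=1$, and $w_n=|I_{n-2}|$. In both cases each piece begins just after the previous one ends.
\end{proof}

Now let $G$ be an abelian group and $(b_n)_{n\geq1}$ a sequence in $G$. The \emph{value} of $d$ is $[d]=\sum d_ib_i$. We call $(b_n)$ a \emph{base} for $G$ if each element is the value of exactly one admissible sequence. More generally, we call it a \emph{thick base} if distinct admissible sequences have distinct values and the set $E$ of values contains a translate of every finite subset of $G$. For example, $E$ may be a half-line in $\Zee$. For a thick base we have $G=E-E$, so $G$ is countable and is generated by the $b_n$.

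\section{Components of the proof}
\label{three}

Throughout this section and the next, $(b_n)$ is a thick base for $G$.

\subsection{Three identities}

For $n\geq1$, consider the admissible sequences with $d_1=\cdots=d_n=0$. Let $U_n$ be the set of values of those with $d_{n+1}<a_{n+1}$, and $V_n$ the set of values of those with $d_{n+1}=a_{n+1}$. Writing $\sqcup$ for disjoint union, we have
\begin{align}
E&=\bigsqcup_{0\leq j\leq a_1}(U_1+jb_1)\ \sqcup\ V_1,\label{id1}\\
U_{n+1}&=V_n-a_{n+1}b_{n+1},\label{id2}\\
U_n&=\bigsqcup_{1\leq c\leq a_{n+1}}(V_n-cb_{n+1})\ \sqcup\ V_{n+1}.\label{id3}
\end{align}
For \eqref{id1}, separate the cases $d_2<a_2$ and $d_2=a_2$. For \eqref{id2}, erase the digit $d_{n+1}=a_{n+1}$, noting that it forces $d_{n+2}<a_{n+2}$. For \eqref{id3}, separate the cases $d_{n+2}<a_{n+2}$ and $d_{n+2}=a_{n+2}$, and put $c=a_{n+1}-d_{n+1}$ in the first.

The following facts use only these identities.
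\begin{itemize}
\item[(A)] All the sets lie in $E$, and $U_{n+1}\subseteq U_n$. Since $V_{n+1}-b_{n+2}\subseteq U_{n+1}$, the set $V_{n+1}$ lies in a translate of $V_n$.
\item[(B)] A translation that fixes $U_n$ and $V_n$ for one $n$ fixes them for all $n$, because \eqref{id2} and \eqref{id3} express each of the pairs $(U_n,V_n)$, $(U_{n+1},V_{n+1})$ in terms of the other.
\item[(C)] For $n\geq1$ we have $E=\bigsqcup_{d\in D_n}(U_n+[d])\sqcup\bigsqcup_{d\in D_{n-1}}(V_n+[d])$. This follows from \eqref{id1} by induction, substituting \eqref{id2} and \eqref{id3}.
\end{itemize}

\subsection{Passing to a probability space}
\label{prob}

We want to argue with densities, so we use the construction behind Furstenberg's correspondence principle \cite{Furstenberg}. Let $\Omega$ be the set of all families $\omega=(U_n^\omega,V_n^\omega)_{n\geq1}$ of subsets of $G$ that satisfy \eqref{id1}--\eqref{id3} with $G$ in place of $E$. At each point of $G$, each identity is an equation among finitely many values of indicator functions. So $\Omega$ is a closed subset of a countable product of copies of $\{0,1\}$.

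It is also nonempty. Choose finite sets $T_m$ increasing to $G$ and elements $x_m$ with $T_m+x_m\subseteq E$. Then any limit point of the families $(U_n-x_m,V_n-x_m)_{n\geq1}$, as $m\to\infty$, belongs to $\Omega$.

Write $\omega+g$ for the family $(U_n^\omega-g,V_n^\omega-g)_{n\geq1}$. Since $G$ is abelian, the Markov--Kakutani theorem gives a Borel probability measure $\mu$ on $\Omega$ that is invariant under this action. From now on, statements about subsets of $\Omega$ are meant up to null sets, and statements about points are meant for almost every point. As $G$ is countable, such a statement can be applied at all the points $\omega+g$ simultaneously.

By a \emph{system} we mean a family of measurable subsets $E,U_n,V_n$ of $\Omega$ that satisfies \eqref{id1}--\eqref{id3}, with $\mu(E)>0$ and $E+b_1=E$. One system is
$$E=\Omega,\qquad U_n=\{\omega:0\in U_n^\omega\},\qquad V_n=\{\omega:0\in V_n^\omega\}.$$
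Facts (A)--(C) hold for every system. The \emph{stabilizer} of a system is the group $K$ of all $g\in G$ that fix every $U_n$ and $V_n$.

\subsection{Rows and runs}

Fix $e\in G$. The \emph{row} of $\omega$ is the sequence $(\omega+je)_{j\in\Zee}$, and the \emph{trace} on it of a measurable set $X$ is
$$X(\omega)=\{j\in\Zee:\omega+je\in X\}.$$
Thus $(X-g)(\omega)=X(\omega+g)$ and $X(\omega+je)=X(\omega)-j$. By Poincar\'e recurrence, a trace is either empty or unbounded in both directions. The \emph{gaps} of $X$ are the differences between consecutive points of its traces.

Let $0<p<q$ be coprime integers, and suppose that $E+e=E$ and
\begin{equation}
E=\bigsqcup_{0\leq j<q}(A+je)\ \sqcup\bigsqcup_{0\leq j<p}(B+je).
\label{tile}
\end{equation}
For $\omega\in E$ this says that $\Zee$ is tiled by intervals of length $q$ starting at the points of $A(\omega)$ and intervals of length $p$ starting at the points of $B(\omega)$. For $\omega\notin E$ both traces are empty. A \emph{run} is a maximal set of points of $A(\omega)$ with no point of $B(\omega)$ between them. It is an arithmetic progression with difference $q$.

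\begin{lemma}\label{runs}
Assume \eqref{tile}. Suppose that $A$ is the disjoint union of $a\geq1$ translates of $B$, called the \emph{colors}, and a set $R$ contained in a translate of $B$. Put $Q=aq+p$. Then the following hold for $\omega\in E$.
\begin{itemize}
\item[(a)] The set $B(\omega)$ is nonempty. Between two consecutive points of it there is exactly one point of each color and at most one point of $R(\omega)$. So every gap of $B$ is $Q$ or $Q+q$.
\item[(b)] Two points of $A(\omega)$ that differ by $jq$, with $1\leq j\leq a+1$, lie in the same run.
\end{itemize}
Moreover, every translation that fixes $B$ also fixes $A$.
\end{lemma}

\begin{proof}
Every gap of $B$, and hence of each color $C$, is congruent to $p$ modulo $q$. So a run contains at most one point of $C(\omega)$. By recurrence, a row that meets $C$ must therefore meet $B$. Move each point of $C$ forward along its row to the next point of $B$. This map is injective and is a translation on each of countably many pieces, so it preserves measure. Since $\mu(C)=\mu(B)$, it is onto $B$. Hence there is exactly one point of each color between consecutive points of $B(\omega)$, and every gap of $B$ is at least $Q$.

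If two points of a trace of $B$ differ by a positive multiple of $q$, then the number of gaps between them is a multiple of $q$. So they differ by at least $2Q>(a+1)q$. The same then holds for $R$. But two consecutive points of $R(\omega)$ in one run have at most $a$ points of the run between them, and so differ by at most $(a+1)q$. Thus a run has at most one point of $R(\omega)$. In particular all runs are finite, so $B(\omega)\neq\emptyset$. This proves (a).

In (b), the number of points of $B(\omega)$ between the two given points is a multiple of $q$. If it is not zero, it is at least $2$, and the given points differ by at least $q+Q+p>(a+1)q$. This proves (b).

The last assertion holds because, by (a), the trace $B(\omega)$ determines $A(\omega)$.
\end{proof}

We call a run \emph{long} if it contains a point of $R(\omega)$, and \emph{short} otherwise.

\section{Determining the next weight}
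\label{four}

Say that a system \emph{has signs} $\eps_1,\ldots,\eps_n$ if these begin an allowed sequence, $\eps_1=1$, and $b_i-w_ib_1\in K$ for $1\leq i\leq n$. For $n=1$ this is true of every system.

\begin{proposition}\label{step}
If a system has signs $\eps_1,\ldots,\eps_n$, then for some $\eps_{n+1}$ there is a system with signs $\eps_1,\ldots,\eps_{n+1}$. It is obtained by intersecting all the sets with one subset of $E$.
\end{proposition}

The idea is to regard the long runs as particles and translation by $b_{n+1}$ as a step in time. Each particle either stands still forever or moves forever. Since particles cannot collide, all those in a row do the same thing, and this choice is the next sign.

\begin{proof}
Put
$$e=\eps_nb_1,\quad p=q_{n-1},\quad q=q_n,\quad Q=q_{n+1},\quad a=a_{n+1},\quad b=b_{n+1},$$
$$A=U_n,\quad B=V_n,\quad R=V_{n+1},\quad C_c=B-cb\quad(1\leq c\leq a).$$
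In fact (C) we may replace $[d]$ by $(\sum d_iw_i)b_1$. By Proposition~\ref{exist}, the sets $\eps_nI_n$ and $\eps_nI_{n-1}$ are intervals of lengths $q$ and $p$ with the same minimum. Translating by a multiple of $e$ gives \eqref{tile}. By \eqref{id3} and (A), Lemma~\ref{runs} applies, with colors $C_1,\ldots,C_a$.

For $\omega\in E$, list $B(\omega)$ in increasing order as $(y_i)_{i\in\Zee}$. Let run $i$ be the run between $y_{i-1}$ and $y_i$. If it is long, its point of $R(\omega)$ is $y_i-(s+1)q$ for some $s$ with $0\leq s\leq a$. We call $s$ the \emph{slot} of the run.

\medskip\noindent\emph{Step 1: read from right to left, the colors in a run are $C_1,C_2,\ldots,C_a$.}

Let $c<a$ and $x\in C_c(\omega)=B(\omega+cb)$. By Lemma~\ref{runs}(a), applied at $\omega+cb$, there is a $j$ with $1\leq j\leq a+1$ such that $x-jq\in C_1(\omega+cb)=C_{c+1}(\omega)$. By Lemma~\ref{runs}(b), the points $x$ and $x-jq$ lie in the same run of $\omega$. This proves the claim.

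\medskip
Now put $k=b-qe$ and $\omega'=\omega+k$. Then $B(\omega')=C_1(\omega)+q$ is nonempty, so $\omega'\in E$. By Step 1 the points of $B(\omega')$ are
\begin{equation}
y_i'=\begin{cases}y_i-q,&\text{if run $i$ is long with slot $0$;}\\ y_i,&\text{otherwise.}\end{cases}
\label{move}
\end{equation}
We number the runs of $\omega'$ using the $y_i'$.

\medskip\noindent\emph{Step 2: if $z\in R(\omega)$ and $z'\in R(\omega')$, then $z'-z\leq0$ or $z'-z\geq Q$.}

By \eqref{move} we have $y_j'\leq y_i$ for $j\leq i$, and $y_j'\geq y_{i+1}'\geq y_i+Q$ for $j>i$. So the claim holds with $B$ in place of $R$, and for $B$ it also holds vacuously when $\omega\notin E$. Choose $t\in G$ with $R\subseteq B+t$. Then $R(\omega)\subseteq B(\omega-t)$ and $R(\omega')\subseteq B(\omega-t+k)$, so the claim for $R$ at $\omega$ follows from the claim for $B$ at $\omega-t$.

\medskip\noindent\emph{Step 3: suppose run $i$ of $\omega$ is long with slot $s$. If $s\geq1$, then run $i$ of $\omega'$ is long with slot at least $s$. If $s=0$, then run $i+1$ of $\omega'$ is long with slot $0$.}

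Let $z=y_i-(s+1)q$. If $s\geq1$, then $y_i'=y_i$ and $y_{i-1}'\leq y_{i-1}$, so run $i$ of $\omega'$ is long. Let $s'$ be its slot and $z'$ its point of $R(\omega')$. Then $z'-z=(s-s')q<Q$, and Step 2 gives $s'\geq s$.

If $s=0$, then $y_i'=y_i-q$ and $y_{i+1}'\geq y_i+Q$. So run $i+1$ of $\omega'$ is long and $y_{i+1}'=y_i+Q$. Defining $s'$ and $z'$ for this run, we get $z'-z=Q-s'q>0$. Step 2 gives $s'=0$.

\medskip\noindent\emph{Step 4: the case $a\geq2$.}

Suppose run $i$ of $\omega$ has slot $s$ with $1\leq s\leq a-1$. Then $y_i-(s+2)q\in C_{s+1}(\omega)$, and so
$$y_i-(s+1)q\in C_{s+1}(\omega)+q=C_s(\omega').$$
But $y_i'=y_i$, and run $i$ of $\omega'$ is long with slot at least $s$. So $y_i-sq$ is a second point of $C_s(\omega')$ in that run, a contradiction.

Hence all slots are $0$ or $a$, and the first two colors are adjacent in every run. That is, $C_2=C_1-qe$, or equivalently $B+k=B$. By Lemma~\ref{runs} and (B) we get $k\in K$. Since $k=b_{n+1}-\eps_nq_nb_1$, the given system has signs $\eps_1,\ldots,\eps_n,\eps_n$, and we are done. For the rest of the proof assume $a=1$, so that $Q=q+p$.

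\medskip\noindent\emph{Step 5: all long runs in a row have the same slot.}

The slots are now $0$ and $1$. Suppose run $i$ has slot $0$ and run $j$ has slot $1$, with $i<j$. Applying Step 3 repeatedly, we find that run $j$ of $\omega+(j-i)k$ has both slots, which is absurd. So all runs with slot $1$ precede all runs with slot $0$. By recurrence, the two kinds cannot both occur.

\medskip
It follows that $R(\omega)$ is a translate of $\{y_i:\text{run $i$ is long}\}$. Therefore every gap of $R$ has the form $mQ+q$ with $m\geq1$.

\medskip\noindent\emph{Step 6: no trace of $B$ contains a coset of $Q\Zee$.}

Such a trace would equal the coset, because the gaps of $B$ are at least $Q$. By \eqref{id2} and \eqref{id3}, the set $B$ is a union of finitely many translates of $R$ and one translate of $V_{n+2}$. No gap of $R$ is divisible by $Q$, so each translate of $R$ contributes at most one point to the coset. Hence $V_{n+2}$ has a gap equal to $Q$. This is impossible, since by (A) it lies in a translate of $R$, whose gaps exceed $Q$.

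\medskip
In particular, every row in $E$ has long runs. So $E=E^+\sqcup E^-$, where $E^+$ consists of the rows with slot $1$ and $E^-$ of those with slot $0$. Both sets are invariant under $e$ and $K$. Step 3 gives $E^\pm+k\subseteq E^\pm$, with equality since $\mu$ is finite and invariant. So both sets are invariant under $b_1,\ldots,b_{n+1}$.

Write $X^\pm=X\cap E^\pm$, and put
$$k^+=k=b_{n+1}-\eps_nq_nb_1,\qquad k^-=k+Qe=b_{n+1}+\eps_nq_{n-1}b_1.$$
By \eqref{move}, for all $i$ we have $y_i'=y_i$ on $E^+$, and $y_{i+1}'=y_i+Q$ on $E^-$. Thus $B(\omega+k^\pm)=B(\omega)$ for $\omega\in E^\pm$, and the same follows for $A$. In other words, $U_n^\pm$ and $V_n^\pm$ are fixed by $k^\pm$.

\medskip\noindent\emph{Step 7: for each choice of sign, the sets $E^\pm,U_m^\pm,V_m^\pm$ satisfy \eqref{id1}--\eqref{id3}.}

Identity \eqref{id1}, and identities \eqref{id2} and \eqref{id3} with index at most $n$, involve only translations that fix $E^\pm$. So they survive intersection with $E^\pm$. Consequently $U_{n+1}^\pm$ and $V_{n+1}^\pm$ are fixed by $k^\pm$.

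Let $m\geq n+1$, and assume inductively that $U_m^\pm$ and $V_m^\pm$ are fixed by $k^\pm$, for both signs. Let $g=-cb_{m+1}$ with $1\leq c\leq a_{m+1}$, so that $V_m+g\subseteq U_m$. Suppose that $\omega\in V_m^+$ and $\omega+g\in E^-$. For every $j\in\Zee$ we have $\omega+jk^+\in V_m$. Since $k^+$ fixes $E^-$, it follows that $\omega+g+jk^+\in U_m^-$. Subtracting $jk^-$ gives
$$\omega+g-jQe\in U_m^-\subseteq U_{n+1}=B-b\qquad\text{for all }j\in\Zee,$$
contrary to Step 6. The same argument applies with the two signs exchanged. Hence $(V_m+g)^\pm=V_m^\pm+g$. So \eqref{id2} and \eqref{id3} with index $m$ survive intersection with $E^\pm$. They show in turn that $U_{m+1}^\pm$ and $V_{m+1}^\pm$ are fixed by $k^\pm$, which completes the induction.

\medskip
Finally, choose a sign for which $\mu(E^\pm)>0$. By Step 7 we obtain a system whose stabilizer contains $K$ and $k^\pm$. By \eqref{weights} it has signs $\eps_1,\ldots,\eps_n,\pm\eps_n$.
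\end{proof}

\section{The classification}
\label{five}

We can now prove the main result.

\begin{theorem}\label{main}
Fix any digit bounds $(a_n)$. A sequence $(b_n)$ in an abelian group $G$ is a thick base if and only if there are an allowed sign sequence $\eps$ and an isomorphism $\chi:G\to\Zee$ with $\chi(b_n)=w_n$ for all $n$. It is a base if and only if, in addition, $\eps$ is not eventually constant.
\end{theorem}

\begin{proof}
By Proposition~\ref{exist}, it suffices to construct $\eps$ and $\chi$ from a thick base. Start with the system of Section~\ref{prob} and apply Proposition~\ref{step} repeatedly. We obtain one allowed sequence $\eps$, with $\eps_1=1$, and for each $n$ a system with signs $\eps_1,\ldots,\eps_n$.

Suppose $\sum_{i\leq r}c_ib_i=0$ with $c_i\in\Zee$, and put $M=\sum_{i\leq r}c_iw_i$. For $n\geq r$, the element $Mb_1$ lies in the stabilizer of the $n$th system. By Lemma~\ref{runs}, the traces of $V_n$ on the rows of that system are nonempty and have gaps at least $q_{n+1}$. They are also invariant under translation by $M$. Taking $n$ with $q_{n+1}>|M|$ shows that $M=0$. So $b_n\mapsto w_n$ extends to a homomorphism $\chi:G\to\Zee$, which is onto since $w_1=1$.

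Suppose $\chi(g)=0$. By thickness, $g=[d]-[d']$ for some admissible $d$ and $d'$. Then $\sum d_iw_i=\sum d_i'w_i$, so $d=d'$ by Proposition~\ref{exist}, and $g=0$.
\end{proof}

When $G=\Zee$, the map $\chi$ is multiplication by $\pm1$, and negating $\eps$ negates its weights. So the thick bases for $\Zee$ are exactly the sequences \eqref{weights}. We record two consequences.

\begin{corollary}\label{fib}
Every integer is uniquely a sum of non-consecutive terms of the integer sequence $(b_n)_{n\geq1}$ if and only if the sequence changes sign infinitely often, $|b_1|=1$, and for $n\geq2$ we have $|b_n|=F_{n+1}$ when $b_nb_{n-1}>0$ and $|b_n|=F_n$ otherwise. Every abelian group with a base for the Fibonacci rule is infinite cyclic.
\end{corollary}

\begin{corollary}\label{ost}
The Ostrowski rule with digit bounds $(a_n)$ has a base for $\Zee$ if and only if $a_n=1$ for infinitely many $n$. For all digit bounds, $b_n=q_{n-1}$ is the only integer sequence for which $d\mapsto[d]$ is a bijection onto $\Enn$.
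\end{corollary}

For $a_1=k-1$ and $a_2=a_3=\cdots=k\geq2$, the last assertion is the unrestricted converse of Hoggatt's theorem \cite{Hoggatt}.

\begin{remark}\label{binary}
Nothing similar holds for unrestricted binary digits; compare \cite{deBruijn}. Take any list $u_1,2u_2,\ldots,2^{n-1}u_n$ with all $u_i$ odd. Its subset sums form a complete residue system modulo $2^n$. If $x$ is not one of them, then it differs from one of them by $2^mu$, with $m\geq n$ and $u$ odd. Appending $2^n,\ldots,2^{m-1},2^mu$ gives a list of the same kind that represents $x$. Repeating this, we can extend any such list to a sequence whose subset sums give every integer exactly once.
\end{remark}

\section{The mirror rule and negaPell representation}
\label{six}

By Corollary~\ref{ost}, when all digit bounds equal $2$, no weights make Ostrowski's rule represent $\Zee$ uniquely. The familiar alternating weights $1,-2,5,-12,29,\ldots$ instead use the \emph{mirror rule}
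$$0\leq d_i\leq a_i\qquad\text{and}\qquad d_i=a_i\implies d_{i+1}=0.$$
We define bases and thick bases for this rule as before. Put $r_{-1}=0$, $r_0=1$, $r_n=a_nr_{n-1}+r_{n-2}$, and $v_n=(-1)^{n-1}r_{n-1}$.

\begin{theorem}\label{mirror}
Suppose $a_n\geq2$ for all $n$. Then $(v_n)$ is a base for $\Zee$ under the mirror rule. If $(b_n)$ is any thick base for an abelian group $G$ under this rule, then there is an isomorphism $G\to\Zee$ sending each $b_n$ to $v_n$.
\end{theorem}

\begin{proof}
The first assertion is classical, but we recall the argument. Let $J_0=\{0\}$, and let $J_n$ be the set of sums $\sum_{i\leq n}d_iv_i$ that obey the rule and have $d_n<a_n$. For $n\geq1$ we have
$$J_{n+1}=\bigcup_{0\leq j<a_{n+1}}(J_n+jv_{n+1})\ \cup\ (J_{n-1}+a_nv_n).$$
By induction, $J_n$ is an interval of $r_n$ integers, each obtained once, and $J_{n-1}+a_nv_n$ adjoins it on the side given by the sign of $v_n$. These intervals grow in both directions, so they exhaust $\Zee$.

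Now let $(b_n)$ be a thick base, and let $W_n$ be the set of values with $d_1=\cdots=d_n=0$. For $n\geq0$ we have
\begin{equation}
W_n=\bigsqcup_{0\leq j<a_{n+1}}(W_{n+1}+jb_{n+1})\ \sqcup\ (W_{n+2}+a_{n+1}b_{n+1}).
\label{idw}
\end{equation}
As in Section~\ref{prob}, we pass to subsets of a probability space $\Omega$ that satisfy \eqref{idw} with $W_0=\Omega$. Let $K$ be the group fixing all the $W_n$. An element fixing two consecutive $W_n$ belongs to $K$.

We claim that for each $n\geq1$, identity \eqref{tile} holds with
$$E=\Omega,\quad e=(-1)^{n-1}b_1,\quad p=r_{n-1},\quad q=r_n,\quad A=W_n,\quad B=W_{n+1}+qe.$$
For $n=1$ this is \eqref{idw} with index $0$. Assume it for $n$, and put $a=a_{n+1}$, $b=b_{n+1}$, and $C_c=W_{n+1}+cb$ for $0\leq c\leq a$. Lemma~\ref{runs} applies with colors $C_0,\ldots,C_{a-1}$ and $R=W_{n+2}+ab\subseteq C_a$.

Since $C_0=B-qe$, the last point of each run has color $C_0$. So each point of $C_1(\omega)$ lies $jq$ to the left of a point of $C_0(\omega)$, for some $j$ with $1\leq j\leq a$. Applying this at $\omega-(c-1)b$ gives the same statement for $C_c(\omega)$ and $C_{c-1}(\omega)$, for $1\leq c\leq a$. By Lemma~\ref{runs}(b), every run therefore reads $C_0,C_1,\ldots,C_{a-1}$ from right to left, followed by $R$ if it is long.

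In particular $C_1=C_0-qe$. So $b+qe$ fixes $W_{n+1}$, and by Lemma~\ref{runs} it fixes $W_n$. Hence
$$b_{n+1}-v_{n+1}b_1=b+qe\in K.$$
Therefore $W_{n+2}=R-ab=R+aqe$ is the set of last points of long runs. Thus $W_{n+1}$ has gaps $r_{n+1}$ and $r_{n+1}+r_n$, and $W_{n+2}$ marks the right endpoints of the longer gaps. Replacing $e$ by $-e$ gives the claim for $n+1$.

We have shown that $b_n-v_nb_1\in K$ for all $n$, and that $W_n$ has nonempty traces with gaps at least $r_n$. The last two paragraphs of the proof of Theorem~\ref{main} now apply with $v_n$ in place of $w_n$.
\end{proof}

\section{Automata and bi-infinite words}
\label{seven}

In this section we use the Fibonacci rule, and $\eps$ is not eventually constant. We write $x=\sum d_iw_i$ as the word $d_r\cdots d_1$, allowing leading zeros. By Corollary~\ref{fib}, these are all the ways of representing $\Zee$ uniquely by weighted binary words without $11$. The decision procedure used in \cite{SSY} needs an adder and a comparison automaton, and we can now say exactly when they exist.

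\begin{theorem}
The following are equivalent:
\begin{itemize}
\item[(a)] the sequence $\eps$ is ultimately periodic;
\item[(b)] a finite automaton reading $x,y,z$ in parallel recognizes $x+y=z$;
\item[(c)] a finite automaton reading $x,y$ in parallel recognizes $x<y$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Split the indices into four ultimately periodic classes, according to $\eps_n$ and the case that applies in \eqref{weights}, counting $n=1$ in the first case. For each class, replace the digits of $x$ outside the class by $0$, and in the second case also shift the word one place to the right. This gives the Zeckendorf representations of four natural numbers with $x=x_1+x_2-x_3-x_4$. An automaton can check the relation between $x$ and each $x_j$. The relations in (b) and (c) thus become a linear equation and a linear inequality among numbers in Zeckendorf representation, where addition and comparison are recognizable \cite{Frougny,MSS}.

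Conversely, either (b) or (c) makes $y=x+1$ recognizable. So the representations without leading zeros of those $y$ for which $y-1$ has a shorter representation form a regular language. By Proposition~\ref{exist}, this language has a word of length $n\geq1$ if and only if $\eps_n=1$. The set of lengths of a regular language is ultimately periodic, and (a) follows.
\end{proof}

It is shown in \cite{SSY} that the last digits of the negaFibonacci representations form a bi-infinite word with the same factors as the Fibonacci word ${\bf f}=01001010\cdots$. This turns out to follow from unique representation alone.

\begin{theorem}
For every base for $\Zee$ under the Fibonacci rule, the word $(d_1(x))_{x\in\Zee}$ of last digits has the same factors as $\bf f$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the base is given by \eqref{weights}. Let $u_n$ be the restriction of the word to $I_n$, and put $u_{-1}=1$. Then $u_0=0$, and $u_n$ is $u_{n-1}u_{n-2}$ if $\eps_n=1$ and $u_{n-2}u_{n-1}$ otherwise. So $u_n=\psi_{\eps_1}\cdots\psi_{\eps_n}(0)$, where $\psi_1(0)=01$, $\psi_{-1}(0)=10$, and $\psi_{\pm1}(1)=0$.

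Both morphisms send factors of $\bf f$ to factors of $\bf f$, since $\psi_1({\bf f})={\bf f}$ and $0\,\psi_{-1}(u)=\psi_1(u)\,0$ for all words $u$. Hence each $u_n$ is a factor of $\bf f$. As $\bf f$ is uniformly recurrent, each of its factors occurs in $u_n$ for large $n$.
\end{proof}

\section{Final remarks}
\label{eight}

The same argument handles words of a fixed length.

\begin{theorem}
Let $G$ be an abelian group and $b_1,\ldots,b_N\in G$. If $d\mapsto[d]$ is a bijection from $D_N$ onto $G$, then $G$ is cyclic, and $b_n=w_nb_1$ for $n\leq N$ and some allowed sign sequence.
\end{theorem}

\begin{proof}
We may assume $N\geq2$. Take $\Omega=G$ with the uniform measure, and define $U_n$ and $V_n$ for $n\leq N$ using only sequences in $D_N$. Then $U_N=\{0\}$ and $V_N=\emptyset$. Identity \eqref{id1} holds with $E=G$, and \eqref{id2} and \eqref{id3} hold for $n<N$.

The proof of Proposition~\ref{step} applies for $n\leq N-2$. In Step 6 the empty set $V_N$ trivially lies in a translate of $V_{N-1}$, and the induction in Step 7 stops at $m=N-1$. For $n=N-1$ we have $R=\emptyset$, so \eqref{move} gives $k\in K$ at once. We end with a system that has signs $\eps_1,\ldots,\eps_N$. By (C), its set $U_N\subseteq\{0\}$ is nonempty, so its stabilizer is trivial.
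\end{proof}

We have not treated the mirror rule when some digit bounds equal $1$ and others do not. We also leave open the rule that forbids $111$. It represents $\Enn$ with the Tribonacci weights, and it has a base for $\Zee^2$ \cite{AB,PUK}. We do not know whether it has a base for $\Zee$.

\begin{thebibliography}{99}

\bibitem{AB}
P.~G. Anderson and M.~Bicknell-Johnson.
\newblock Multidimensional Zeckendorf representations.
\newblock {\em Fibonacci Quart.} {\bf 49} (2011), 4--9.

\bibitem{deBruijn}
N.~G. de Bruijn.
\newblock On bases for the set of integers.
\newblock {\em Publ. Math. Debrecen} {\bf 1} (1950), 232--242.

\bibitem{Bunder}
M.~W. Bunder.
\newblock Zeckendorf representations using negative Fibonacci numbers.
\newblock {\em Fibonacci Quart.} {\bf 30} (1992), 111--115.

\bibitem{Chang1}
S.~Chang.
\newblock The weak converse of Zeckendorf's theorem.
\newblock arXiv:2007.12169, 2020.

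\bibitem{Chang2}
S.~Chang.
\newblock Generalized Zeckendorf expansions of the 2nd order.
\newblock arXiv:2609.06795, 2026.

\bibitem{Daykin}
D.~E. Daykin.
\newblock Representation of natural numbers as sums of generalized Fibonacci numbers.
\newblock {\em J. London Math. Soc.} {\bf 35} (1960), 143--160.

\bibitem{DH}
D.~E. Daykin and A.~J.~W. Hilton.
\newblock Bases for infinite intervals of integers.
\newblock {\em Fibonacci Quart.} {\bf 5} (1967), 329--346.

\bibitem{Frougny}
C.~Frougny.
\newblock Representations of numbers and finite automata.
\newblock {\em Math. Systems Theory} {\bf 25} (1992), 37--60.

\bibitem{Furstenberg}
H.~Furstenberg.
\newblock {\em Recurrence in Ergodic Theory and Combinatorial Number Theory}.
\newblock Princeton University Press, 1981.

\bibitem{Hoggatt}
V.~E. Hoggatt, Jr.
\newblock Generalized Zeckendorf theorem.
\newblock {\em Fibonacci Quart.} {\bf 10} (1972), 89--93.

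\bibitem{KLS}
S.~Kreczman, S.~Labb\'e, and M.~Stipulanti.
\newblock Positionality of Dumont--Thomas numeration systems for integers.
\newblock arXiv:2503.04487, 2025.

\bibitem{LL}
S.~Labb\'e and J.~Lep\v{s}ov\'a.
\newblock A Fibonacci analogue of the two's complement numeration system.
\newblock arXiv:2205.02574, 2022.

\bibitem{MSS}
H.~Mousavi, L.~Schaeffer, and J.~Shallit.
\newblock Decision algorithms for Fibonacci-automatic words, I: basic results.
\newblock {\em RAIRO Inform. Th\'eor. App.} {\bf 50} (2016), 39--66.

\bibitem{Ostrowski}
A.~Ostrowski.
\newblock Bemerkungen zur Theorie der Diophantischen Approximationen.
\newblock {\em Abh. Math. Sem. Hamburg} {\bf 1} (1922), 77--98.

\bibitem{PUK}
P.~Pooksombat, P.~Udomkavanich, and W.~Kositwattanarerk.
\newblock Multidimensional Fibonacci coding.
\newblock arXiv:1706.06655, 2017.

\bibitem{SSY}
J.~Shallit, S.~L. Shan, and K.~H. Yang.
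\newblock Automatic sequences in negative bases and proofs of some conjectures of Shevelev.
\newblock arXiv:2208.06025, 2022.

\end{thebibliography}
\end{document}
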